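# THE COMPLEXITY OF THE STRONG LOVÁSZ–SCHRIJVER CUT OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovász and Schrijver proved that their operators $N$ and $N_+$ preserve polynomial time separability of a convex set $K\subseteq[0,1]^n$. They asked whether this remains true for two stronger operators: $N(K,K)$, which multiplies valid inequalities together, and $\hat N(K)$, which divides by a positive linear function. It is shown that both separation problems are NP-hard, the second even for explicitly given polytopes.

For implicitly given polytopes, no operator at least as strong as either one is tractable. Even if one step is promised to give the 0–1 hull, finding a 0–1 point takes $2^{\Omega(\sqrt n)}$ calls to a separation oracle. Unless NP = RP, it cannot be done in polynomial time from the code of the oracle.

In the other direction, $O(\sqrt n\,\varepsilon^{-1}\log(n/\varepsilon))$ levels of a semidefinite Sherali–Adams relaxation imply all products of two valid inequalities, each relaxed by euclidean distance $\varepsilon$. For fixed $\varepsilon\le 1/4$, this determines the oracle complexity of the approximate form of $N(K,K)$ up to logarithmic factors in the exponent.

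**Key words.** lift-and-project, matrix cuts, separation oracle, 0–1 optimization, list decoding

**AMS(MOS) subject classifications.** 90C10, 90C22, 90C60

## 0. Introduction

A cut operator replaces a relaxation $K$ of a 0–1 program by a smaller convex set that still contains $K^o$, the convex hull of the 0–1 points of $K$. The operators $N$ and $N_+$ of Lovász and Schrijver [16] need nothing but a separation oracle: if $K$ is polynomial time separable, then so are $N(K)$ and $N_+(K)$ [16, Theorem 1.6]. They therefore apply to relaxations with exponentially many constraints. In [16, § 1.d], two ways of cutting deeper are proposed.

—*Products.* The operator $N$ multiplies valid inequalities by $x_i$ and $1-x_i$. The operator $N(K,K)$ multiplies them by each other. It has been applied to stable sets [10], and it corresponds to the multiplication rule of semialgebraic proof systems [11].

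—*Division.* The operator $\hat N(K)$ accepts an inequality if its product with some positive linear function can be derived as for $N$. It captures some of the Gomory–Chvátal cuts.

Whether these operators preserve tractability was left open. Lovász and Schrijver suspected that $N(K,K)$ does not. They observed that testing a given *matrix* in the lifted space is hard, but this says nothing about the projection. We prove that both separation problems are NP-hard.

Such a result does not end the matter. Clique constraints are also NP-hard to separate, and yet $N_+$ implies all of them. What one wants to know is whether some tractable relaxation lies between $K^o$ and $N(K,K)$, or between $K^o$ and $\hat N(K)$. Our main results show that there is no general construction of this kind. We give polytopes that one step reduces to a single 0–1 point, although finding this point takes $2^{\Omega(\sqrt n)}$ oracle calls. We also give such polytopes with an actual polynomial time separation algorithm, for which finding the point is NP-hard under randomized reductions.

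The exponent $\sqrt n$ is the right one for products, if a small error is allowed. Let $K_\varepsilon$ be the set of points of the cube within distance $\varepsilon$ of $K$. We show that $O(\sqrt n\,\varepsilon^{-1}\log(n/\varepsilon))$ levels of a relaxation that uses only the oracle are at least as strong as $N_+(K_\varepsilon,K_\varepsilon)$. We have no such upper bound for $\varepsilon=0$ or for $\hat N$. It also remains open whether $\hat N(K)$ can be replaced by a stronger tractable relaxation when $K$ is given explicitly.

The closest earlier results concern Gomory–Chvátal cuts. Eisenbrand [9] proved that separation over their closure is NP-hard. Cornuéjols, Lee, and Li [6] studied integer programs for which one round suffices, and Del Pia [7] showed that these are as hard as lattice problems, even for explicit 0–1 programs.

Several of our tools come from elsewhere. Theorem 1.3 rests on the hardness of norm maximization (cf. Bodlaender et al. [4]). The oracle arguments follow the pattern of lower bounds for radii of convex bodies [5], and of the $\sqrt n$ bound for set disjointness [1]. We use the codes of Parvaresh and Vardy [17], in the form given by Guruswami, Umans, and Vadhan [13]. Reweighting by polynomials of degree about $\sqrt n$ was used for a different problem by Barak, Kothari, and Steurer [2].

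In § 1 we recall the operators and prove that separation is hard. In § 2 we construct polytopes with a hidden 0–1 point. Section 3 contains the upper bound.

## 1. Separation

### 1.a. The operators

We identify a compact convex set $K\subseteq[0,1]^n$ with its cone in $\mathbb R^{n+1}$. Then $K^*$ is the set of affine functions nonnegative on $K$. The functions $x_i$ and $1-x_i$ are called *literals*, and $x(S)$ stands for $\sum_{i\in S}x_i$. Polynomials are reduced by $x_i^2=x_i$. We often use the coordinates $y_i=2x_i-1$, for which $y_i^2=1$.

A symmetric matrix whose diagonal equals its first column is the same thing as a linear functional $E$ on polynomials of degree at most 2. The cones of [16] are as follows:

(i) $E\in M(K)$ if $E[fl]\ge0$ for every $f\in K^*$ and every literal $l$;

(ii) $E\in M(K,K)$ if $E[fg]\ge0$ for all $f,g\in K^*$.

The subscript $+$ adds the condition that $E[f^2]\ge0$ for every affine $f$. It suffices to check (ii) on a system of inequalities that defines $K$ and includes the literals.

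If $E[1]=1$, the *mean* of $E$ is the point $(E[x_1],\dots,E[x_n])$. The sets $N(K)$, $N(K,K)$, and $N_+(K,K)$ consist of the means of members of the corresponding cones. A point $a$ belongs to $\hat N(K)$ if, for every affine function $v$ that is positive on the cube, there is an $E\in M(K)$ with
$$E[v]=1,\qquad E[vx_i]=a_i\quad(i=1,\dots,n).$$
All these operators are monotone in $K$, and their values lie between $K^o$ and $K$.

The first lemma is [16, Corollary 1.10]. We include a direct proof.

**LEMMA 1.1.** *If $x(S)>0$ on $K$, then $x(S)\ge1$ on $\hat N(K)$.*

*Proof.* Put $X=x(S)$, and choose $\varepsilon>0$ with $X\ge\varepsilon$ on $K$. Let $0<t<1$ and $\eta=\varepsilon(1-t)$. Then
$$(X+\eta)(X-t)=\sum_{i,j\in S,\ i\ne j}x_ix_j+t(1-t)(X-\varepsilon)+\big((1-t)^2+\eta\big)X.$$
Every $E\in M(K)$ is nonnegative on the right-hand side. Taking $v=X+\eta$ gives $X\ge t$ on $\hat N(K)$. Now let $t\to1$. □

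**LEMMA 1.2.** *Let $1<\rho\le3$. Suppose that $K$ is defined by $y\in[-1,1]^n$ and by inequalities $\langle a,y\rangle\le\rho$ with $\|a\|\le1$. Then $N_+(K,K)$ contains the points $y=\pm\gamma e_i$, where $\gamma=(\rho-1)/2$.*

*Proof.* Let $E$ be expectation over independent signs, of which $y_i$ has mean $\pm\gamma$ and the others have mean 0. It is nonnegative on squares and on products of literals. Conditioning on a literal gives a mean of norm at most $1+\gamma\le\rho$. Hence $E[l(\rho-\langle a,y\rangle)]\ge0$. Finally,
$$E[(\rho-\langle a,y\rangle)(\rho-\langle a',y\rangle)]\ge\rho^2-2\rho\gamma-1\ge0.\qquad\square$$

To show that weak separation is NP-hard, we use the following observation. A weak separation algorithm, run with inverse polynomial tolerance, distinguishes a point surrounded by a ball of inverse polynomial radius in the set from a point at inverse polynomial distance from the set.

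### 1.b. Products

**THEOREM 1.3.** *There is a class of polynomial time separable polytopes $K$ for which the weak separation problems for $N(K,K)$ and for $N_+(K,K)$ are NP-hard.*

*Proof.* Consider $n$ triples on $3m$ points. It is NP-hard to decide whether $m$ of them are pairwise disjoint [14]. Let $P$ be the set of $u\in\mathbb R^n_+$ with $\sum_{e\ni p}u_e\le1$ for every point $p$. Choose a rational $\rho>0$ with $m-\frac13\le\rho^2<m$, and define
$$K=\Big\{y\in[-1,1]^n:\ \sum_e u_e|y_e|\le\rho\ \text{ for all }u\in P\Big\}.$$
Separation for $K$ is a linear program over $P$.

Suppose that there are $m$ disjoint triples. Let $a$ be their incidence vector with arbitrary signs. Both functions $\rho\pm\langle a,y\rangle$ belong to $K^*$. Averaging their product over all choices of signs gives the negative constant $\rho^2-m$. So $N(K,K)$ is empty.

Suppose that there are not, and let $u\in P$. Then $\sum_eu_e\le m$. The triples with $u_e>\frac12$ are disjoint, so there are at most $m-1$ of them. For these we have $u_e^2\le\frac12u_e+\frac12$, and for the others $u_e^2\le\frac12u_e$. Hence $\|u\|^2\le m-\frac12$.

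Apart from those of the cube, the hyperplanes defining $K$ therefore have distance at least $\rho/\sqrt{m-1/2}\ge1+1/(18m)$ from the origin. By Lemma 1.2, $N_+(K,K)$ contains a ball of inverse polynomial radius around the origin. □

Here $K$ has to be given implicitly, since $N(K,K)$ is tractable for explicit systems [16]. For $\hat N$, even an explicit system does not help.

### 1.c. Division

**THEOREM 1.4.** *The weak separation problem for $\hat N(K)$ is NP-hard, even if $K$ is given by an explicit system of linear inequalities with polynomially bounded integer coefficients.*

*Proof.* Let $G$ be a graph with vertex cover number $\tau$, and let $k\ge2$. It is NP-hard to distinguish $\tau\le k-1$ from $\tau\ge k+2$: take three disjoint copies of an instance of vertex cover. Put
$$L=3k+3,\qquad s=\frac1{kL},\qquad C=\frac{2L}{s}.$$
Give each vertex $u$ and each edge $e$ a *group* of $L$ variables, with sums $X_u$ and $X_e$. Define $K$ within the cube by
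$$X_e\le CX_u\quad(u\in e),\qquad C\sum_eX_e\ge1.$$
Let $a^*$ be the point with all coordinates equal to $(1+\frac1{2k})s$.

If $U$ is a vertex cover, then $\sum_{u\in U}X_u>0$ on $K$. By Lemma 1.1, this sum is at least 1 on $\hat N(K)$. If $|U|\le k-1$, its value at $a^*$ is at most $1-\frac1{2k}$. So it suffices to show that
$$\tau\ge k+2\quad\text{implies}\quad[s,2s]^n\subseteq\hat N(K).$$

Fix $a\in[s,2s]^n$ and an affine function $v$ positive on the cube. Write $v=v_0+\sum_iv_il_i$, where $v_0>0$, $v_i\ge0$, and $l_i$ is a literal of the $i$th variable. We construct a random 0–1 vector $\xi$ with mean $a$, and let $E[p]$ be the expectation of $p(\xi)/v(\xi)$. Then $E[v]=1$ and $E[vx_i]=a_i$. To get $E\in M(K)$, we need the following property:

(1) for every literal $l$, the mean of $\xi$ after reweighting by $l(\xi)/v(\xi)$ lies in $K$.

Order the variables by decreasing $v_i$. Given an initial segment $H$, call a group *exhausted* if at most one of its variables is outside $H$. Call an edge *alive* if neither its group nor the groups of its ends are exhausted. Choose the longest $H$ for which some edge $e_0$ is alive. Let $\theta$ be the coefficient $v_i$ of the next variable.

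Let $D$ be the set of exhausted vertices, and let $R$ be the set of exhausted edges with no end in $D$. Adding the next variable exhausts one more group and leaves no edge alive. So $D$, one end of each edge of $R$, and one further vertex form a vertex cover. Hence $|D|+|R|\ge k+1$.

Call a variable *free* if it lies outside $H$ and belongs to $e_0$ or to a vertex outside $D$. Free variables are sampled independently of each other and of all the rest. Every other variable $\xi_i$ is the indicator of a set of measure $a_i$ in a common sample space $[0,1)$. These sets are chosen as follows.

(a) For each $u\in D$, the sets of two of its variables together cover $[0,2s)$. The sets of all variables of edges meeting $D$ lie inside $[0,2s)$.

(b) Each group in $D\cup R$ has at least $L-3$ variables in $H$ not used in (a). Their literals $l_i$ each have probability at least $s$, and $(k+1)(L-3)s=1$. We arrange that one of these literals is always 1.

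The remaining sets are arbitrary.

By (b), we always have $v(\xi)\ge\theta$. Changing a free variable changes $v$ by at most $\theta$, and hence by a factor of at most 2. So after the reweighting in (1), every free variable other than the variable of $l$ has mean at least $s/2$.

The group of $e_0$ and the groups of the vertices outside $D$ each contain two free variables. Their sums therefore have mean at least $s/2$. This gives $C\sum_eX_e\ge1$, and also $X_e\le L\le CX_u$ for $u\notin D$. For $u\in D$, the inequality $X_e\le CX_u$ holds at every value of $\xi$, by (a). This proves (1). □

The functional constructed here comes from a measure. So the theorem also holds for the version of $\hat N$ defined from $M_+(K)$.

## 2. Hidden 0–1 points

In this section, polytopes have facet complexity polynomial in $n$ and are given by strong separation oracles in the sense of [12]. We construct polytopes $K$ that one of the two operators reduces to a single 0–1 point $z$, and we show that $z$ is hard to find.

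This rules out all stronger operators as well. Suppose that $K^o\subseteq F(K)\subseteq N(K,K)$ for every $K$. If $N(K,K)=\{z\}$, then by monotonicity $F(K\cap\{x_i=1\})$ is nonempty exactly when $z_i=1$. So $n$ emptiness tests for $F$ would determine $z$. The same argument applies to $\hat N$.

### 2.a. An oracle bound for products

**LEMMA 2.1.** *Let $B$ be a polytope defined by a finite list of inequalities, and let $K$ be a random polytope. Suppose that each point of $B$ belongs to $K$ with probability at least $1-\eta$, and that each listed inequality is valid for $K$ with probability at least $1-\eta$. Then there are separation oracles for $B$ and $K$ such that any randomized algorithm making $m$ calls receives the same answers from both, with probability at least $1-m\eta$.*

*Proof.* The oracle for $B$ returns the first violated inequality on the list. The oracle for $K$ returns the same inequality whenever it is valid for $K$, and otherwise gives any correct answer. Fix the random choices of the algorithm. Its queries when run on $B$ do not depend on $K$, and each is answered differently for $K$ with probability at most $\eta$. □

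**THEOREM 2.2.** *Let $n$ be a power of 4. There are polytopes $K_z$, one for each vertex $z$ of the cube, such that $N(K_z,K_z)=\{z\}$. Every randomized algorithm that finds $z$ with probability at least $\frac12$ needs $2^{\Omega(\sqrt n)}$ oracle calls in the worst case.*

*Proof.* We use the coordinates $y$ and assume that $n$ is large. Put $\lambda^2=\sqrt n/8$. Let $B$ be the set of $y\in[-1,1]^n$ satisfying
$$\langle g,y\rangle\le\lceil\lambda\|g\|\rceil\qquad\text{for all }g\in\mathbb Z^n\text{ with }\|g\|_\infty\le n.$$
Taking for $g$ a nearest integer vector to $ny/\|y\|$ shows that $\|y\|\le2\lambda$ on $B$.

Let $h_0=\mathbf 1,h_1,\dots,h_{n-1}$ be the rows of a Hadamard matrix. For $z\in\{-1,1\}^n$, define
$$u_j(y)=\frac1{\sqrt n}\sum_ih_{ji}z_iy_i,$$
$$B_z=\{y\in B:\ |u_j(y)|\le\tfrac14\text{ for all }j\},\qquad K_z=\operatorname{conv}(B_z\cup\{z\}).$$

Choose $z$ uniformly. By Hoeffding's inequality, $z$ violates a given inequality of $B$ with probability at most $e^{-\lambda^2/2}=e^{-\sqrt n/16}$. A given point of $B$ lies outside $B_z$ with probability at most
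$$2n\,e^{-n/(128\lambda^2)}=2n\,e^{-\sqrt n/16}=:\eta.$$
So Lemma 2.1 applies to $K_z$, and also to $B_z$. An algorithm making $m$ calls thus finds $z$ with probability at most $m\eta+2^{-n}$.

It remains to compute $N(K_z,K_z)$. Put $\ell=1-\langle z,y\rangle/n$. On $B_z$ we have $\frac34\le\ell\le\frac54$. At $z$, the function $\ell$ and all $u_j$ with $j\ge1$ vanish. Hence
$$\ell,\qquad\tfrac54-\ell,\qquad\tfrac13\ell\pm u_j\quad(j\ge1)$$
all belong to $K_z^*$. Parseval's identity and $y_i^2=1$ give
$$\sum_{j\ge1}u_j^2=n-n(1-\ell)^2=n(2\ell-\ell^2).$$
For $E\in M(K_z,K_z)$ we have $E[u_j^2]\le\frac19E[\ell^2]$. Therefore
$$2E[\ell]\le\tfrac{10}9E[\ell^2]\le\tfrac{25}{18}E[\ell].$$
So $E[\ell]=0$, and the only point of the cube with $\ell=0$ is $z$. □

### 2.b. An oracle bound for division

The next lemma is used twice.

**LEMMA 2.3.** *Let $Z$ be a set of $k$ coordinates with incidence vector $z$, and let $S_1,\dots,S_{2k}$ partition the other coordinates. Let $B'\subseteq[0,1]^n$ be a polytope on which $\sum_ix_i=k$ and $x(S_j)\ge\alpha$ for all $j$. Put $K=\operatorname{conv}(B'\cup\{z\})$.*

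(a) *If $\alpha>0$, then $\hat N(K)=\{z\}$.*

(b) *If $\alpha=\frac12\big(1-\frac1{2\sqrt k}\big)$, then $N(K,K)=\{z\}$.*

*Proof.* Write $X_j=x(S_j)$.

(a) For $i\in Z$, the function $x_i+X_j$ is positive on $K$. By Lemma 1.1, it is at least 1 on $\hat N(K)$. Summing over $i$ and $j$ gives
$$2k\,x(Z)+k\,(k-x(Z))\ge2k^2.$$
So $x(Z)\ge k$, and $x=z$.

(b) Put $\ell=\frac1k\sum_jX_j$ and $f_j=X_j-\alpha\ell$. Then $\ell$, $1-\ell$, and all $f_j$ belong to $K^*$, and $\sum_jf_j=\frac12\sqrt k\,\ell$. Let $E\in M(K,K)$. Since $E[f_if_j]\ge0$,
$$\sum_jE[f_j^2]\le\tfrac k4E[\ell^2].$$
On the other hand, $E[X_j^2]\ge E[X_j]$ and $2\alpha(1-\alpha)\le\frac12$, so
$$\sum_jE[f_j^2]=\sum_jE[X_j^2]-2k\alpha(1-\alpha)E[\ell^2]\ge kE[\ell]-\tfrac k2E[\ell^2].$$
Hence $E[\ell]\le\frac34E[\ell^2]\le\frac34E[\ell]$. So $E[\ell]=0$, and the only point of $K$ with $\ell=0$ is $z$. □

**THEOREM 2.4.** *For $n=k(2k+1)$, there is a family of polytopes $K\subseteq[0,1]^n$ for each of which $\hat N(K)$ is a single 0–1 point. Every randomized algorithm that finds this point with probability at least $\frac12$ needs $2^{\Omega(\sqrt n)}$ oracle calls in the worst case.*

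*Proof.* Let $k\ge2$, and divide the coordinates into $k$ blocks of size $2k+1$. Let $B$ consist of the $x\ge0$ that have sum 1 on each block and satisfy $x(U)\ge1$ whenever $|U|\ge n/2$.

Form $Z$ by choosing one random element from each block. Partition the other $2k^2$ coordinates at random into sets $S_1,\dots,S_{2k}$ of size $k$. Put
$$K=\operatorname{conv}\big(\{x\in B:\ x(S_j)\ge1/n\text{ for all }j\}\cup\{z\}\big).$$
By Lemma 2.3(a), $\hat N(K)=\{z\}$.

The set $Z$ misses a given $U$ with $|U|\ge n/2$ with probability at most $e^{-k/2}$. A point $x\in B$ has fewer than $n/2$ coordinates below $1/n$. If $x(S_j)<1/n$, then $S_j$ consists of such coordinates, and this has probability at most $(n/4k^2)^k\le(2/3)^k$.

So Lemma 2.1 applies with $\eta=2k(2/3)^k$. An algorithm making $m$ calls succeeds with probability at most $m\eta+(2k+1)^{-k}$. □

### 2.c. Replacing the oracle by a program

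An algorithm might do better if it could read the code of the separation routine. We now exclude this, for both operators at once. The routine we build does not know the hidden point. However, whenever a query is one on which the hidden data could matter, it recovers the data from the query by list decoding.

Let $\kappa\ge2$, and let $t$ be the least power of 2 with $t\ge16(1+17\kappa)$. Put
$$h=t^2,\qquad q=t^6,\qquad\beta=(1+17\kappa)h\le\sqrt q/16,$$
$$\Sigma=\mathbb F_q^{17},\qquad\Omega=\mathbb F_q\times\Sigma.$$
Fix an irreducible polynomial $\Pi\in\mathbb F_q[X]$ of degree $\kappa$. For $w\in\{0,1\}^\kappa$, let $f_w$ be the polynomial with coefficient vector $w$, and let $f_{w,i}=f_w^{h^i}\bmod\Pi$. Define
$$\sigma_w(a)=(f_{w,0}(a),\dots,f_{w,16}(a)),\qquad Z_w=\{(a,\sigma_w(a)):a\in\mathbb F_q\}.$$
The following lemma is a special case of the decoding method of [17], [13].

**LEMMA 2.5.** *Given $T\subseteq\Omega$ with $|T|<q^6$, one can list all $w$ with $|Z_w\cap T|\ge\beta$ in time polynomial in $q$.*

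*Proof.* Since $q^6=h^{18}$, linear algebra gives a nonzero polynomial $R(X,Y_0,\dots,Y_{16})$ that has degree less than $h$ in each variable and vanishes on $T$. As $\Pi$ has no root in $\mathbb F_q$, we may assume that $\Pi$ does not divide $R$.

If $|Z_w\cap T|\ge\beta$, then $R(X,f_{w,0},\dots,f_{w,16})$ has more roots than its degree, so it is zero. Hence $f_w$ is a root of $R(X,Y,Y^h,\dots,Y^{h^{16}})$. This is a nonzero polynomial in $Y$ of degree less than $h^{17}$ over the field $\mathbb F_q[X]/(\Pi)$. Its roots can be found deterministically in polynomial time, since the characteristic is 2 [3]. □

**THEOREM 2.6.** *There are a randomized polynomial time map from Boolean circuits $\Gamma$ to strings $D$, and a deterministic polynomial time algorithm $A$, with the following property. If $\Gamma$ has exactly one satisfying assignment $w$, then with probability at least $0.9$ the algorithm $A(D,\cdot)$ solves the strong separation problem for a polytope $K\subseteq[0,1]^n$ such that*
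$$N(K,K)=\hat N(K)=\{z\},$$
*where $z$ is a 0–1 point from which $w$ can be computed in polynomial time.*

*Proof.* Let $\Gamma$ have $\kappa$ inputs. The string $D$ consists of $\Gamma$, the field, $\Pi$, and a uniformly random table $\chi:\Sigma\times\Sigma\to\{1,\dots,2q\}$. Put $\delta=1/(4\sqrt q)$. We assume that $\chi$ has the following property:

(2) for all $I,J\subseteq\Sigma$ of size $q^3$, every value is taken on at least a fraction $(1-\delta)/(2q)$ of $I\times J$.

By the Chernoff bound, (2) fails with probability at most $2q\cdot q^{34q^3}e^{-q^4/64}<0.01$.

The coordinates are indexed by $\Omega$. Let $B$ consist of the $x\ge0$ that have sum 1 on each block $\{a\}\times\Sigma$ and satisfy
$$x(W)\le\beta\qquad\text{for all }W\subseteq\Omega\text{ with }|W|<q^6.$$
Separation for $B$ is done by sorting. Let $z$ be the incidence vector of $Z_w$. Define
$$S_j=\{(a,\sigma)\notin Z_w:\ \chi(\sigma_w(a),\sigma)=j\}\qquad(j=1,\dots,2q),$$
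$$B_w=\{x\in B:\ x(S_j)\ge\tfrac12-\delta\text{ for all }j\},\qquad K=\operatorname{conv}(B_w\cup\{z\}).$$
Lemma 2.3, with $k=q$, gives $N(K,K)=\hat N(K)=\{z\}$. Interpolation recovers $w$ from $z$.

If $w$ is known, we can separate over $B_w$. We can then optimize over $K$, and hence separate over $K$, in polynomial time [12]. So it suffices to show that, given a query $x$, we can either answer it or find $w$. Candidates for $w$ are tested with $\Gamma$.

*Case 1: $x\notin B$.* The nonnegativity and block constraints are valid for $K$. So assume that we have found $W$ with $x(W)>\beta$ and $|W|<q^6$. Apply Lemma 2.5 to $W$. If $w$ is not found, then $z(W)<\beta$. Hence the constraint $x(W)\le\beta$ is valid for $K$, and we return it.

*Case 2: $x\in B$.* Fewer than $q^6-1$ entries of $x$ exceed $q^{-4}$, because $(q^6-1)q^{-4}>\beta$. These entries therefore sum to at most $\beta$. Replace them by 0 to obtain $x'$, and let $m_a\le1$ be the sum of $x'$ on block $a$. Call $(a,\sigma')\in\Omega$ *bad* if, for some $j$,
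$$\sum_{\sigma:\ \chi(\sigma',\sigma)=j}x'(a,\sigma)<\frac{m_a-\delta}{2q}.$$

A block with $m_a\le\delta$ has no bad elements. If $m_a>\delta$, then $x'(a,\cdot)/m_a$ is a probability vector with entries at most $q^{-3}$. So it is a convex combination of uniform distributions on sets of size $q^3$. By (2) and the inequality $(1-\delta)m_a\ge m_a-\delta$, each $j$ accounts for fewer than $q^3$ bad elements in the block.

Thus the set $T$ of all bad elements has size less than $2q^5<q^6$. Apply Lemma 2.5 to $T$. If $w$ is not found, then $(a,\sigma_w(a))$ is bad for fewer than $\beta$ blocks $a$. We sum over the other blocks, and subtract at most $q\cdot q^{-4}$ for the elements of $Z_w$. For every $j$ this gives
$$x(S_j)\ge\frac{q-2\beta-\delta q}{2q}-q^{-3}\ge\frac12-\delta.$$
So $x\in B_w\subseteq K$, and we say so. □

**COROLLARY 2.7.** *Unless NP = RP, no randomized polynomial time algorithm finds a 0–1 point of a polytope $K$ from the code of a polynomial time separation routine for $K$. This holds even under the promise that $N(K,K)$ and $\hat N(K)$ both consist of that single point.*

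*Proof.* Run the supposed algorithm on $A(D,\cdot)$, stop it at its time bound, and check the resulting assignment. This finds the satisfying assignment of every uniquely satisfiable circuit with constant probability. By the theorem of Valiant and Vazirani [20], NP = RP. □

## 3. A subexponential simulation of products

### 3.a. The relaxation

For $r\ge1$, let $\mathcal L_r(K)$ be the set of linear functionals $E$ on polynomials of degree at most $2r$ such that $E[1]=1$ and

(i) $E[p^2]\ge0$ for every polynomial $p$ of degree at most $r$;

(ii) $E[fJ]\ge0$ for every $f\in K^*$ and every product $J$ of at most $r$ literals.

Let $L_r(K)$ be the set of their means. Clearly $K^o\subseteq L_r(K)$.

This is the Sherali–Adams relaxation [18] together with the moment matrix of Lasserre [15]. It omits Lasserre's localizing matrices, which require a list of the constraints. Condition (ii) says that the vector $(E[J],E[Jx_1],\dots,E[Jx_n])$ lies in the cone of $K$. So it can be checked with $n^{O(r)}$ oracle calls.

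Recall that $K_\varepsilon$ is the set of points of $[0,1]^n$ within euclidean distance $\varepsilon$ of $K$. Write $\Phi(K)=N_+(K_\varepsilon,K_\varepsilon)$.

**THEOREM 3.1.** *There is a constant $c$ with the following property. Let $n\ge2$, $0<\varepsilon\le1$, and $r_0=\lceil c\sqrt n\,\varepsilon^{-1}\log(n/\varepsilon)\rceil$. Then every compact convex set $K\subseteq[0,1]^n$ satisfies*
$$K^o\subseteq L_{r_0}(K)\subseteq N_+(K_\varepsilon,K_\varepsilon).$$
*More generally, $L_{mr_0}(K)\subseteq\Phi^m(K)$ for every $m\ge1$.*

The idea is as follows. For $f\in K^*$ and a suitable $M$, the function $1-f/M$ is a nonnegative combination of literals. Its high powers are therefore allowed as multipliers in (ii), and they put almost all their weight where $f$ is negative. This forces $E$ to be very small on the negative part of $f$. Once the negative parts are small, inequalities can be multiplied.

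### 3.b. Proof of the simulation

**LEMMA 3.2.** *Let $f$ be affine with $|f|\le M$ on the cube. Let $p$ be a univariate polynomial of degree $d$ that is nonnegative on $[-M,M]$. Then $p(f)$ is a sum of squares of polynomials of degree at most $d+2$.*

*Proof.* By the Markov–Lukács theorem [19, § 1.21], $p(t)$ is a sum of terms of degree at most $d$, each of which is a square multiplied by $1$, $M\pm t$, or $M^2-t^2$. The functions $M\pm f$ are nonnegative combinations of literals, and every product of literals is its own square. □

**LEMMA 3.3.** *Let $0<\varepsilon,\delta\le1\le M$. There are polynomials $p_+,p_-$ and an integer $s$, with both degrees and $s$ bounded by $O(M\varepsilon^{-1}\log(2M/\varepsilon\delta))$, such that on $[-M,M]$*
$$p_+(t)-p_-(t)=t+\tfrac\varepsilon2,\qquad0\le p_\pm(t)\le4M,$$
$$p_-(t)\le2\delta-\frac\delta M\,t\Big(1-\frac tM\Big)^s.\tag{3}$$

*Proof.* We use a standard approximation of a step function (cf. [8]). Consider the continuous function that equals $\frac78$ for $t\le-\varepsilon/2$, equals $\frac18$ for $t\ge-\varepsilon/4$, and is linear in between. By Jackson's theorem, it is approximated within $\frac18$ on $[-M,M]$ by a polynomial of degree $O(M/\varepsilon)$.

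Compose this polynomial with the one giving the probability of a majority of heads in an odd number $O(\log(2M/\delta))$ of tosses of a biased coin. We obtain a polynomial $\pi:[-M,M]\to[0,1]$ with $\pi\ge\frac12$ for $t\le-\varepsilon/2$ and $\pi\le\delta/(2M)$ for $t\ge-\varepsilon/4$. Put $p_-=2M\pi$ and $p_+=t+\varepsilon/2+p_-$. The first line of the assertion follows.

The right-hand side of (3) is at least $\delta$ on the whole interval, which settles the case $t\ge-\varepsilon/4$. For $t\le-\varepsilon/4$, it is at least
$$\frac{\delta\varepsilon}{4M}\Big(1+\frac{\varepsilon}{4M}\Big)^s.$$
This exceeds $2M$ for some $s$ of the stated size. □

*Proof of Theorem 3.1.* If $K$ is empty, then so is $\mathcal L_r(K)$. Otherwise, $K_\varepsilon$ is defined by the literals and by the functions $f+\varepsilon$, where $f$ is affine, has gradient of length 1, and has minimum 0 on $K$.

Let $E\in\mathcal L_{r_0}(K)$. It is nonnegative on squares by (i), and on all products involving a literal by (ii). It remains to consider $(f+\varepsilon)(g+\varepsilon)$ for two such functions $f,g$.

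Put $M=\sqrt n$, so that $|f|,|g|\le M$ on the cube. Apply Lemma 3.3 with $\delta=\varepsilon^2/(32M)$. If $c$ is large enough, all uses of (i) and (ii) below are within the allowed degrees.

The polynomial $(1-f/M)^s$ is a nonnegative combination of products of $s$ literals. By (ii), $E[f(1-f/M)^s]\ge0$. Lemma 3.2, applied to (3), now gives
$$E[p_-(f)]\le2\delta,$$
and the same bound holds for $g$.

By Lemma 3.2, the polynomials $p_\pm(f)$, $p_\pm(g)$, $4M-p_+(f)$, and $4M-p_+(g)$ are sums of squares. So are their pairwise products. Hence
$$\begin{aligned}E\big[(f+\tfrac\varepsilon2)(g+\tfrac\varepsilon2)\big]&\ge-E[p_+(f)p_-(g)]-E[p_-(f)p_+(g)]\\&\ge-4M\big(E[p_-(g)]+E[p_-(f)]\big)\ \ge\ -\tfrac12\varepsilon^2.\end{aligned}$$
Since $E[f]$ and $E[g]$ are nonnegative, we obtain
$$E[(f+\varepsilon)(g+\varepsilon)]\ge-\tfrac12\varepsilon^2+\tfrac34\varepsilon^2=\tfrac14\varepsilon^2.\tag{4}$$
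This proves the first assertion.

For the second, let $E\in\mathcal L_r(K)$ with $r>r_0$. Let $J$ be a product of at most $r-r_0$ literals. If $E[J]=0$, then $E[Jx_i]=0$ for all $i$, by (ii). If $E[J]>0$, then $p\mapsto E[Jp]/E[J]$ belongs to $\mathcal L_{r_0}(K)$, because $J^2=J$. Its mean therefore lies in $\Phi(K)$. So $E$ restricts to a member of $\mathcal L_{r-r_0}(\Phi(K))$, and induction on $m$ completes the proof. □

### 3.c. Algorithmic consequences

The margin in (4) allows us to avoid exact semidefinite programming.

**COROLLARY 3.4.** *Let $K\subseteq[0,1]^n$ be a polytope of facet complexity at most $\varphi$, given by a strong separation oracle. In time $n^{O(r_0)}\varphi^{O(1)}$ one can either find a point of $N(K_\varepsilon,K_\varepsilon)$ or conclude correctly that $K$ has no 0–1 point.*

*Proof.* Put $r=r_0$, and write $E$ in the basis of the monomials $y^S$. Call $E$ *acceptable* if $E[1]=1$, condition (ii) holds, and the matrix $(E[y^Sy^T])_{|S|,|T|\le r}$ has all eigenvalues at least $-\zeta$.

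For an acceptable $E$, a sum of squares $P$ of polynomials of degree at most $r$ satisfies $E[P]\ge-\zeta\bar P$, where $\bar P$ is the average of $P$ over the vertices of the cube. The derivation of (4) uses a bounded number of sums of squares, each at most $2^{O(r)}$ on the cube. So for a suitable $\zeta=2^{-O(r)}$, the left-hand side of (4) remains nonnegative. Products with literals are still covered by (ii). Thus the mean of an acceptable $E$ lies in $N(K_\varepsilon,K_\varepsilon)$.

Let $\mathcal P$ be the polytope defined by $E[1]=1$, the bounds $|E[y^S]|\le1$, condition (ii), and condition (i) for all $p$ with integer coefficients bounded by a sufficiently large $n^{O(r)}$. Every 0–1 point of $K$ gives a point of $\mathcal P$.

If $E$ is not acceptable, we can find an inequality of $\mathcal P$ that it violates. We first check the bounds, and check (ii) with the oracle. If these hold, we find a vector $p$ with $E[p^2]<-\zeta\|p\|^2$ by Gaussian elimination, and then scale and round it.

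Now run the ellipsoid method for the nonemptiness of $\mathcal P$ [12, § 6.4]. Either it meets an acceptable $E$, or it concludes that $\mathcal P$ is empty. □

**COROLLARY 3.5.** *Fix $0<\varepsilon\le\frac14$, and let $n$ be a power of 4. Among polytopes of polynomial facet complexity, consider the problem of distinguishing those that contain a 0–1 point from those with $N(K_\varepsilon,K_\varepsilon)=\emptyset$. It can be solved deterministically in time $2^{O(\sqrt n\log^2n)}$, and every bounded-error randomized algorithm for it needs $2^{\Omega(\sqrt n)}$ oracle calls.*

*Proof.* The upper bound is Corollary 3.4. For the lower bound, take $K_z$ and $B_z$ from Theorem 2.2. By Lemma 2.1, neither can be distinguished from $B$ with $2^{o(\sqrt n)}$ calls. The polytope $K_z$ contains $z$.

On $(B_z)_\varepsilon$ we have $|u_j|\le\frac14+2\varepsilon\le\frac34$ for all $j$. The products $(\frac34-u_j)(\frac34+u_j)$, for $j=0,\dots,n-1$, sum to the negative constant $\frac9{16}n-n$. So $N((B_z)_\varepsilon,(B_z)_\varepsilon)$ is empty. □

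The same example has two further consequences. First, $N_+(B,B)$ contains a ball of inverse polynomial radius by Lemma 1.2, while $N(B_z,B_z)$ is empty. So in the oracle model, the extension of [16, Theorem 1.6] to $N(K,K)$ fails unconditionally.

Second, the uniform distribution on the vertices of the cube belongs to $\mathcal L_r(B_z)$ for $r\le\sqrt n/8$. Indeed, conditioning on at most $r$ literals gives a mean $y$ with $\|y\|\le\lambda$ and $|u_j(y)|\le\frac18$. So for fixed $\varepsilon\le\frac14$, the level $r_0$ in Theorem 3.1 is best possible up to the logarithmic factor.
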